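# Exact Cayley-Table Completion in Overparametrized Models via Layer-wise Noise Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huh (2026) asked whether minimizing a flatness-regularized loss can complete the multiplication table of an unknown group of order $n$ from $O(n\log n)$ random entries. We prove such a guarantee for a normalized trace factorization, with flatness measured along the gains of its neurons. Perturbing all layers together makes the variance explode. Perturbing one layer at a time gives an explicit penalty that enforces associativity. For every finite group, every noise level and every width divisible by $n$, all global minimizers recover the table exactly from $n\log n+\omega(n)$ entries, and this threshold is sharp. We also prove a generalization bound that holds for all parameters at all widths and tolerates corrupted labels.

## 1 Introduction

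Noise injected into the parameters of a model adds a penalty to its loss. Orvieto et al. (2023) computed this penalty for several factorized models and obtained $\ell_1$ and nuclear norms. They also found that joint perturbations of all layers create cross terms that grow with the width, and removed them by perturbing a single random layer.

Sparsity and low rank are the wrong priors for some data. The Cayley table of a finite group has full rank, and its simplicity comes from associativity. Completing such tables is a standard test of algorithmic generalization (Power et al., 2022). Huh (2025) observed that a trace factorization with a flatness penalty, called HyperCube, completes them well. Huh (2026, Open Problem 2) asked for a proof that a flatness-regularized global minimizer does so exactly from $O(n\log n)$ entries. The existing analysis of that penalty (Huh et al., 2025) requires all $n^2$ entries.

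We study three questions:

1. Which perturbations induce a penalty that detects group structure?
2. How many entries does that penalty need for exact recovery in an overparametrized model?
3. Does the guarantee survive inexact minimization and wrong labels?

Our answers are as follows:

1. In Section 2 we perturb the gains of the neurons. Joint perturbations fail through variance explosion, while layer-wise perturbations give an explicit variance penalty. In Section 3 we show that this penalty bounds the distance to group tables, with a constant independent of the order and the width.
2. In Section 4.1 we prove exact recovery of every finite group from $n\log n+\omega(n)$ entries, and failure with $n\log n-\omega(n)$.
3. In Section 4.2 we bound the error of every parameter value by its training objective. A small constant objective value already suffices for exact recovery after rounding.

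**Scope.** Huh states the problem for unconstrained factors and the Hessian trace over all their entries. We normalize the factors and take the Hessian trace along the gains. Like the original HyperCube regularizer, our penalty is also evaluated on unlabeled input pairs. We thus obtain the requested guarantee for a different flatness prior, and claim nothing about the isotropic one. We do not analyze an optimization algorithm.

### 1.1 Related work

**Noise injection.** The layer-wise scheme and its variance rescaling are due to Orvieto et al. (2023). Evaluating a dropout penalty on unlabeled inputs goes back to Wager et al. (2013) and Bachman et al. (2014). Ding et al. (2022) proved recovery guarantees for flat minima in low-rank matrix problems.

**Learning group operations.** The closest work is Huh et al. (2025). They prove that a fully observed Latin square attains the floor of the HyperCube penalty exactly when it is a relabeled group table. For other squares they obtain, by compactness, a gap depending on $n$. For modular addition, Mohamadi et al. (2024) obtain small test error for quadratic networks from $\tilde O(n^{5/3})$ entries. Counting already suggests that exhaustive search over group tables needs only $O(n\log n)$ entries. The difficulty is to match this with a smooth objective and arbitrarily many parameters.

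**Rigidity of groups.** Our model can be read as a classical triangle network (Fritz, 2012). For a full table and zero penalty, the appearance of a group parallels the partition representations of the matroid of $K_4$ (Matúš, 1999). Lemma 2 is a "99% associativity" statement of the kind discussed by Gowers and Long (2020), and Lemma 4 is the self-correction argument of Blum et al. (1993). We prove both in the form needed. The threshold resembles that of Linial and Meshulam (2006) for random complexes.

## 2 Normalized trace models

Let $Q$ be a set of size $n\ge2$. A triple $e=(a,b,c)\in Q^3$ has a row $a$, a column $b$ and a label $c$. We call the $3n$ rows, columns and labels *vertices*. A *partial Latin square* is a set of triples in which any two vertices lie in at most one common triple. It is a *Latin square* if it has $n^2$ triples.

A *group table* is a set
$$\{(a,b,c): f(a)g(b)h(c)=1\},\tag{1}$$
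where $f,g,h$ are bijections from $Q$ onto a group. Cayley tables correspond to $f=g=\mathrm{id}$ and $h(c)=c^{-1}$. We call (1) a *partial group table* if $f,g,h$ are injections from subsets of $Q$ into a group of order at most $2n$.

The target is a Latin square $\Lambda$ with indicator tensor $\delta$. We observe $m$ independent uniform triples of $\Lambda$, with empirical distribution $\nu$. Expectations over indices are uniform unless they carry the subscript $\nu$.

The parameters $\Theta$ are nonnegative $r\times r$ matrices $A_a,B_b,C_c$ such that
$$\sum_aA_a=\sum_bB_b=\sum_cC_c=J,$$
where $J$ is the all-ones matrix. Equivalently, each fiber $(A_a(x,y))_a$ is the entrywise square of a unit vector, and likewise for $B$ and $C$. The prediction and the training loss are
$$T_{abc}=\frac{n^2}{r^3}\operatorname{tr}(A_aB_bC_c),\qquad R(\Theta)=\mathbb E_\nu\sum_{c'}\big(T_{abc'}-\mathbf 1\{c'=c\}\big)^2 .$$
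For $r=n$, this is the HyperCube product.

The three indices $x,y,z\in[r]$ summed in the trace form three layers of neurons. Draw them independently and uniformly. Then draw symbols $\mathbf a,\mathbf b,\mathbf c$ independently, with probabilities $A_a(x,y)$, $B_b(y,z)$ and $C_c(z,x)$. With $\mathbb P$ the resulting law,
$$T_{abc}=n^2\,\mathbb P(a,b,c).$$
We write $T^x_{abc}=n^2\,\mathbb P(a,b,c\mid x)$, and define $T^y$, $T^z$ and $T^{xyz}$ in the same way.

When $n$ divides $r$, the model has two kinds of exact solutions.

**Lookup tables.** Let $*$ be any binary operation on $Q$, and let $\pi:[r]\to Q$ have fibers of equal size. The choice $\mathbf a=\pi(x)$, $\mathbf b=\pi(z)$, $\mathbf c=\pi(x)*\pi(z)$ computes the table of $*$. Thus every completion of the sample minimizes $R$.

**The group solution.** If $\Lambda$ is a table of a group $G$, take $\pi:[r]\to G$ with equal fibers and set
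$$f(\mathbf a)=\pi(x)^{-1}\pi(y),\qquad g(\mathbf b)=\pi(y)^{-1}\pi(z),\qquad h(\mathbf c)=\pi(z)^{-1}\pi(x).\tag{2}$$
Then $T^x=T^y=T^z=\delta$ for all neurons.

Both solutions have $0/1$ weights with the same number of ones, so weight decay does not distinguish them.

### 2.1 Exploding variance for joint perturbations

Give the three layers gain vectors $\gamma^1,\gamma^2,\gamma^3\in\mathbb R^r$, so that the prediction becomes $\mathbb E_{x,y,z}[\gamma^1_x\gamma^2_y\gamma^3_z\,T^{xyz}]$. We perturb a gain vector from $\mathbf 1$ to $\mathbf 1+\sigma\varepsilon$, where $\varepsilon$ has mean zero and covariance $rI-J$. The noise may be Gaussian. It may also be dropout that keeps exactly $k$ neurons and rescales them by $r/k$, for which $\sigma^2=(r-k)/(k(r-1))$.

The training criterion has two terms: the expected noisy training loss, and the expected squared distance between noisy and clean predictions at a uniform pair $(a,b)$. The second term uses no labels.

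Suppose first that all three layers are perturbed independently. Let $T^{xyz}=\sum_{S\subseteq\{x,y,z\}}T^{[S]}$ be the orthogonal (Hoeffding) decomposition. By multilinearity the noisy prediction is unbiased, and its total variance at $(a,b)$ is
$$W_{ab}=\sum_{S\ne\emptyset}\sigma^{2|S|}\sum_c\mathbb E\big(T^{[S]}_{abc}\big)^2.\tag{3}$$
The criterion equals $R+\mathbb E_\nu W_{ab}+\mathbb E_{a,b}W_{ab}$. At the group solution,
$$W_{ab}=3\sigma^4(n-1)+\sigma^6(n-1)(n-2).$$
Every accurate model suffers a similar explosion, as we show in Appendix A.

**Proposition 1.** *Let $0<\sigma\le1$ and $n^2>18+8\sigma^{-6}$. For every sample and every width, each global minimizer under joint perturbations has $n^{-2}\|T-\delta\|_F^2>1/4$.*

### 2.2 Layer-wise perturbations

Now choose one layer uniformly and perturb only its gains, by $\sqrt3\,\sigma\varepsilon$. The terms of (3) with $|S|=1$ are unchanged, and the others disappear. The criterion becomes
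$$F_\sigma(\Theta)=R(\Theta)+\sigma^2\,\mathbb E_\nu V_{ab}+\sigma^2V,\tag{4}$$
where
$$V_{ab}=\sum_c\Big(\operatorname{Var}_xT^x_{abc}+\operatorname{Var}_yT^y_{abc}+\operatorname{Var}_zT^z_{abc}\Big),\qquad V=\mathbb E_{a,b}V_{ab}.$$
This identity is exact for every $\sigma$.

The penalty is a measure of flatness. Whatever the label, $2V_{ab}/r$ is the Hessian trace of the square loss at $(a,b)$ with respect to the gains, restricted to directions that preserve each layer's mean. The group solution has $F_\sigma=0$.

## 3 Fully observed tables

Although (4) contains no reference to associativity, a small penalty forces it. Throughout, $K$ denotes a universal constant, and constants in $O(\cdot)$ are universal.

**Theorem 1.** *Let $\Lambda$ be a Latin square, and suppose that $T=\delta$ at some width. Then some partial group table contains all but $K\sqrt V\,n^2$ triples of $\Lambda$. If $V=0$, then $\Lambda$ is a group table.*

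The proof is in Appendix D.1.

## 4 Partially observed tables

### 4.1 Exact recovery at the sharp threshold

**Theorem 2.** *Let $\Lambda$ be any group table of order $n$, and let $m=n(\log n+\omega_n)$.*

*(a) If $\omega_n\to+\infty$, then the following holds with probability tending to one, uniformly in $\Lambda$. For every $\sigma>0$ and every multiple $r$ of $n$, every global minimizer of $F_\sigma$ satisfies $T=\delta$.*

*(b) If $\omega_n\to-\infty$, then with probability tending to one, some global minimizer has $T\ne\delta$ for each such $\sigma$ and $r$. If the rows of $\Lambda$ are first relabeled uniformly at random, every estimator fails with probability tending to one.*

The proof, in Appendix D.2, has four steps.

1. Low variance on the observed entries makes the rescaled factors doubly stochastic.
2. Fitting these entries aligns adjacent factors, and the alignment spreads through the sample to all pairs. Each single neuron then predicts a definite label at every pair $(a,b)$.
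3. Low variance on the unlabeled pairs makes the neurons agree. Their common table must be a group table.
4. Only one group table contains the sample.

### 4.2 Approximate minimizers and corrupted labels

The first three steps are stable, with no dependence on the width.

**Theorem 3.** *Let $\Lambda$ be any Latin square. With probability at least $1-1/n$ over the sample, the following holds. Let any fraction at most $\rho$ of the observed labels be changed, and compute $F_\sigma$ from the changed sample. Then for all widths $r$, all $\sigma>0$ and all $\Theta$,*
$$\frac1{n^2}\sum_{a,b,c}|T_{abc}-\delta_{abc}|\le K\left(\frac{\sqrt{F_\sigma(\Theta)}}{\min(1,\sigma)}+\rho+\sqrt{\frac{n\log n}{m}}\right).$$

The left side also bounds the fraction of pairs at which $\arg\max_cT_{abc}$ is wrong. If $\Lambda$ is a group table and $n$ divides $r$, the group solution shows that $\min F_\sigma\le2\rho$.

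**Corollary 1.** *Let $\Lambda$ be a group table and let $m\ge Kn\log n$, with no corruption. Suppose that $\Theta$ is computed from the sample and satisfies $F_1(\Theta)\le1/K$. From $\Theta$ and $m$ fresh entries, one can recover $\Lambda$ exactly in $\mathrm{poly}(n,m,r)$ arithmetic operations, with probability at least $1-2/n$.*

The proofs are in Appendices D.3 and D.4.

## 5 Conclusion

Layer-wise noise on the gains of a normalized trace model induces a penalty that selects groups. Its global minimizers complete every group table at the coupon-collector threshold, at arbitrarily large width.

Three questions remain open: (a) whether gradient methods reach the constant objective value required by Corollary 1, (b) whether the unlabeled term of (4) can be dropped, and (c) which algebraic identities are selected by other tensor networks.

## References

- P. Bachman, O. Alsharif, D. Precup. Learning with pseudo-ensembles. NeurIPS, 2014.
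- M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS, 1993.
- L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756, 2022.
- P. Erdős, A. Rényi. On random matrices. Publ. Math. Inst. Hungar. Acad. Sci., 1964.
- T. Fritz. Beyond Bell's theorem: correlation scenarios. New J. Phys., 2012.
- W. T. Gowers, J. Long. Partial associativity and rough approximate groups. GAFA, 2020.
- D. Huh. Discovering abstract symbolic relations by learning unitary group representations. arXiv:2402.17002; conference version 2025.
- D. Huh. Open problem: separating geometric and algorithmic compression via Cayley-table completion. arXiv:2605.29885, 2026.
- D. Huh, L. Horesh, H. Jeong. Functional compression as Occam's razor: algebraic complexity from sensitivity minimization. arXiv:2511.23152, 2025.
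- N. Linial, R. Meshulam. Homological connectivity of random 2-complexes. Combinatorica, 2006.
- F. Matúš. Matroid representations by partitions. Discrete Math., 1999.
- M. A. Mohamadi, Z. Li, L. Wu, D. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. ICML, 2024.
- A. Orvieto, A. Raj, H. Kersting, F. Bach. Explicit regularization in overparametrized models via noise injection. AISTATS, 2023.
- I. Palásti. On the connectedness of bichromatic random graphs. Publ. Math. Inst. Hungar. Acad. Sci., 1963.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- L. Pyber. Enumerating finite groups of given order. Ann. of Math., 1993.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- S. Wager, S. Wang, P. Liang. Dropout training as adaptive regularization. NeurIPS, 2013.

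# Supplementary Materials

Besides scalar concentration inequalities, we use three published facts.

- **(F1)** Up to isomorphism, there are at most $N^{O(\log^2N)}$ groups of order at most $N$ (Pyber, 1993).
- **(F2)** A bipartite graph on $n+n$ vertices with $n(\log n+\omega_n)$ independent uniform edges, where $\omega_n\to\infty$, is connected and has a perfect matching with probability tending to one (Palásti, 1963; Erdős and Rényi, 1964).
- **(F3)** Let $X_i$ be independent centered $n\times n$ matrices of operator norm at most $M$. Suppose that $\sum_i\mathbb EX_iX_i^\top$ and $\sum_i\mathbb EX_i^\top X_i$ have operator norm at most $v$. Then $\Pr(\|\sum_iX_i\|_{\rm op}\ge s)\le2n\exp(-s^2/(2v+2Ms/3))$ (Tropp, 2012).

## A Proof of Proposition 1

The model with all factors equal to $J/n$ has no variance and has loss $1-1/n$. It therefore suffices to show that $n^{-2}\|T-\delta\|_F^2\le1/4$ implies $\mathbb E_{a,b}W_{ab}>1$.

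Since $\|\delta\|_F=n$, this assumption gives $n^{-2}\|T\|_F^2\le9/4$ and $n^{-2}\langle T,\delta\rangle\ge1/2$.

Let $p,q,s$ be the laws of $\mathbf a,\mathbf b,\mathbf c$ given $(x,y,z)$. Cauchy–Schwarz for each fixed $c$ gives $\sum_{\Lambda}p_aq_bs_c\le\|p\|_2\|q\|_2$. Multiplying the three symmetric bounds gives
$$\Big(\sum_\Lambda p_aq_bs_c\Big)^3\le\|p\|_2^2\|q\|_2^2\|s\|_2^2 .$$
The sum on the left has expectation $n^{-2}\langle T,\delta\rangle\ge 1/2$. By Jensen's inequality,
$$n^{-2}\,\mathbb E\|T^{xyz}\|_F^2=n^2\,\mathbb E\big[\|p\|_2^2\|q\|_2^2\|s\|_2^2\big]\ge n^2/8 .$$
Hence (3) gives $\mathbb E_{a,b}W_{ab}\ge\sigma^6(n^2/8-9/4)>1$. ∎

## B Rigidity of low-variance models

This appendix uses no labels.

### B.1 Trimmed factors

Define the *load* $\ell(a|x)=n\,\mathbb P(\mathbf a=a\mid x)$. There are six loads:
$$\ell(a|x),\quad \ell(a|y),\quad \ell(b|y),\quad \ell(b|z),\quad \ell(c|z),\quad \ell(c|x).$$
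For a fixed neuron, each averages to $1$ over its symbol. The *imbalance* $\beta$ is the sum of $\mathbb E|\ell-1|$ over the six loads.

Put $w=1/\max(1,\ell)$, and define
$$A'_a(x,y)=A_a(x,y)\,w(a|x)\,w(a|y),\qquad \hat A_a=\frac nrA'_a .$$
Define $B',C',\hat B,\hat C$ in the same way. We use the inner product $\langle X,Y\rangle=\frac1n\operatorname{tr}(X^\top Y)$ on $r\times r$ matrices, with norm $\|\cdot\|$.

The matrix $\hat A_a$ is nonnegative, with row and column sums at most $1$. Since also $0\le A'_a\le1$ entrywise,
$$\|\hat A_a\|_{\rm op}\le1,\qquad \|\hat A_a\|^2=n\,\mathbb E_{x,y}A'_a(x,y)^2\le n\,\mathbb E_{x,y}A'_a(x,y)\le1 .\tag{5}$$
The same bounds hold for $\hat B_b$ and $\hat C_c$.

The trimmed prediction $T'_{abc}=\frac1n\operatorname{tr}(\hat A_a\hat B_b\hat C_c)$ satisfies $0\le T'\le T$ and
$$\sum_cT'_{abc}\le\mathbb E_y\big[(n\,\mathbb E_xA'_a)(n\,\mathbb E_zB'_b)\big]\le1 .\tag{6}$$
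By symmetry, its sums over $a$ and over $b$ are also at most $1$.

Since $1-\prod w\le\sum(1-w)$, we have
$$T_e-T'_e\le\mathbb E_x\big[T^x_e\,(1-w(a|x))\big]+\text{five similar terms}.\tag{7}$$
Summing over $e$ and using $\ell(1-w)=(\ell-1)_+$ gives
$$n^{-2}\sum_e(T_e-T'_e)\le\beta .\tag{8}$$

Finally, define the *misalignment* $\alpha$ and the total defect $\theta$ by
$$\alpha=\mathbb E_{a,b}\big(1-\|\hat A_a\hat B_b\|^2\big)+\mathbb E_{b,c}\big(1-\|\hat B_b\hat C_c\|^2\big)+\mathbb E_{c,a}\big(1-\|\hat C_c\hat A_a\|^2\big),$$
$$\theta=\alpha+\beta+\sqrt V .$$
The three terms of $\alpha$ are nonnegative by (5).

### B.2 The predictions are nearly one-hot

**Lemma 1.** $\ \mathbb E_{a,b}\big(1-\max_cT'_{abc}\big)\le3\theta$.

*Proof.* For fixed $(x,z)$, let $M_{ab}=n\,\mathbb E_y[A'_a(x,y)B'_b(y,z)]$. Then
$$\sum_bM_{ab}\le1,\qquad M_{ab}\le n\,\mathbb P(a,b\mid x,z),\qquad (\hat A_a\hat B_b)(x,z)=\frac nrM_{ab}.$$
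Let $\phi(x,z,a)$ maximize $M_{ab}$ over $b$. We obtain
$$1-\alpha\le\mathbb E_{a,b}\|\hat A_a\hat B_b\|^2=\frac1n\mathbb E_{x,z}\sum_{a,b}M_{ab}^2\le\frac1n\mathbb E_{x,z}\sum_a\max_bM_{ab}\le\mathbb P\big(\mathbf b=\phi(x,z,\mathbf a)\big).$$
The same argument for $\hat B_b\hat C_c$ gives a function $\psi$ with $\mathbb P(\mathbf c=\psi(x,y,\mathbf b))\ge1-\alpha$.

Using fresh randomness, draw $y'$ from the law of $y$ given $(x,\mathbf a)$. Then draw $\mathbf b'$ with probabilities $B_b(y',z)$. Given $(x,\mathbf a)$, the neuron $y$ is independent of $(z,\mathbf c)$. Hence $(x,y',z,\mathbf a,\mathbf b',\mathbf c)$ also has law $\mathbb P$.

With probability at least $1-3\alpha$, we therefore have
$$\mathbf b=\phi(x,z,\mathbf a)=\mathbf b'\qquad\text{and}\qquad\mathbf c=\psi(x,y',\mathbf b')=\psi(x,y',\mathbf b).$$
Thus a randomized rule that sees only $(x,\mathbf a,\mathbf b)$ predicts $\mathbf c$ with this probability. The Bayes rule does at least as well, so
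$$\mathbb E_x\mathbb E_{a,b}\max_cT^x_{abc}\ge1-3\alpha .$$
The maximum is $1$-Lipschitz for the Euclidean norm, so replacing $T^x$ by $T$ loses at most $\sqrt V$. Replacing $T$ by $T'$ loses at most $\beta$, by (8). ∎

### B.3 Constructing the group

Let $\kappa=10^{-4}$ and $L_0=\{e:T'_e\ge1-\kappa\}$.

**Lemma 2.** *Suppose that $\theta\le\kappa/3600$. There is a set $Z$ of $O(\theta n)$ vertices such that the set $L$ of triples of $L_0$ avoiding $Z$ has size $(1-O(\theta))n^2$ and lies in a partial group table. If $\theta=0$, then $T$ is the indicator of a group table.*

*Proof.* **Pruning.** By (6) and its symmetric versions, $L_0$ is a partial Latin square. Lemma 1 and Markov's inequality give $n^2-|L_0|\le3\theta n^2/\kappa$.

Let $Z$ consist of the vertices lying in fewer than $0.95n$ triples of $L_0$. Then $|Z|\le180\,\theta n/\kappa\le0.05n$, and $|L|\ge|L_0|-n|Z|$. Each vertex outside $Z$ loses at most $|Z|$ triples, so it lies in at least $0.9n$ triples of $L$.

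From now on, all vertices are outside $Z$. Any two rows share at least $0.8n$ columns in $L$, and so do any two labels. Any three labels share a column.

**Approximate identities.** Put $\zeta=\sqrt{2\kappa}<0.015$, and write $X\approx_kY$ if $\|X-Y\|\le k\zeta$. By (5), multiplying both sides by a trimmed factor or its transpose preserves this relation. For $(a,b,c)\in L$, expanding squares and using (5) gives
$$\hat A_a\hat B_b\approx_1\hat C_c^\top,\qquad\hat B_b\hat C_c\approx_1\hat A_a^\top,\qquad\hat C_c\hat A_a\approx_1\hat B_b^\top .$$
Cauchy–Schwarz also gives $\|\hat A_a\|\ge T'_{abc}\ge1-\kappa$. For distinct rows $a,\tilde a$, the normalization gives $A'_{\tilde a}\le1-A'_a$ entrywise, so
$$\langle\hat A_a,\hat A_{\tilde a}\rangle\le n\,\mathbb E[A'_a(1-A'_a)]\le1-\|\hat A_a\|^2\le2\kappa .$$
Hence $\|\hat A_a-\hat A_{\tilde a}\|^2\ge2-8\kappa$.

Set $D_{aa'}=\hat A_a\hat A_{a'}^\top$. If $(a,b,c)$ and $(a',b,c')$ lie in $L$, then
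$$D_{aa'}\approx_1\hat A_a\hat B_b\hat C_{c'}\approx_1\hat C_c^\top\hat C_{c'},\qquad \hat C_c^\top\hat C_{c'}\hat A_{a'}\approx_1\hat C_c^\top\hat B_b^\top\approx_1\hat A_a .\tag{9}$$
Any two rows share a column, so $D_{aa'}\hat A_{a'}\approx_4\hat A_a$ for all $a,a'$. It follows that
$$D_{aa'}D_{a'a''}\approx_4D_{aa''},\qquad\|D_{aa'}-D_{\tilde aa'}\|\ge\sqrt{2-8\kappa}-8\zeta>1\quad(a\ne\tilde a).\tag{10}$$

**Equivalence classes.** Given $(a,a')$, choose $c,c'$ as in (9). Each column shared by $c$ and $c'$ yields a pair $(\tilde a,\tilde a')$ with $D_{\tilde a\tilde a'}\approx_4D_{aa'}$. This gives a family of at least $0.8n$ pairs. Their first entries are distinct, and so are their second entries.

Any two such families contain pairs with a common second entry. By (10), two matrices $D$ are therefore at distance at most $8\zeta$ or at least $1-8\zeta$. Consequently, "distance less than $1/2$" is an equivalence relation on pairs of rows.

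Let $\Gamma$ be the set of classes $[a,a']$. Each class contains one of the above families, so $|\Gamma|\le n^2/(0.8n)\le2n$.

**The group law.** Any two classes have representatives of the form $(a,a')$ and $(a',a'')$. Define their product to be $[a,a'']$. By (10), other representatives change $D_{aa''}$ by at most $24\zeta<1/2$, so the product is well defined.

Any three classes have representatives $(a_1,a_2)$, $(a_2,a_3)$, $(a_3,a_4)$. Indeed, each outer class excludes at most $0.2n$ pairs of the middle family. This proves associativity.

The family of a diagonal pair consists of diagonal pairs, and any two such families intersect. Hence all diagonal pairs lie in one class. This class is an identity, and $[a',a]$ is the inverse of $[a,a']$. Thus $\Gamma$ is a group.

**The embedding.** For labels $c,c'$, let $\lambda(c,c')=[a,a']$, where $(a,b,c),(a',b,c')\in L$. By (9), this does not depend on $b$. A column shared by three labels shows that $\lambda(c,c')\lambda(c',c'')=\lambda(c,c'')$.

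Fix a row $a_0$ and a label $c_0$, and put $f(a)=[a,a_0]$ and $h(c)=\lambda(c_0,c)$. Two triples of $L$ in the same column satisfy $f(a)f(a')^{-1}=h(c)^{-1}h(c')$. Hence $h(c)f(a)$ depends only on the column $b$. Call its inverse $g(b)$. Then $f(a)g(b)h(c)=1$ on $L$.

The map $f$ is injective by (10). If $h(c)=h(c')$, a shared column gives $a=a'$, and so $c=c'$. A row shared by two columns then shows that $g$ is injective.

**The case $\theta=0$.** Here $T'=T$ and $Z=\emptyset$. By Lemma 1 and (6), $T$ is the indicator of the Latin square $L$. Every family has $n$ pairs, so $|\Gamma|\le n$, and $f,g,h$ are bijections. ∎

## C What the sample controls

Let $\nu$ be a distribution on $\Lambda$, and define
$$t_e=\min\big\{1,\ \mathbb E_x|T^x_e-1|+\mathbb E_y|T^y_e-1|+\mathbb E_z|T^z_e-1|\big\},\qquad t=\mathbb E_\nu t_e .$$
We have $t_e\le3|T_e-1|+\sqrt{3V_{ab}}$. Suppose that $\nu$ is the clean sample and that $R$ is computed after changing a fraction $\rho$ of the labels. Using $t_e\le1$ on the changed entries gives
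$$t\le\rho+3\sqrt R+\sqrt{3\,\mathbb E_\nu V_{ab}} .\tag{11}$$

Call $\nu$ *$\eta$-expanding* if both of the following hold:

- Every vertex has $\nu$-probability in $[(1-\eta)/n,(1+\eta)/n]$.
- For each pair of coordinates, say $(a,b)$, and all real functions $p,q$,
$$|\mathbb E_\nu[p(a)q(b)]-\mathbb Ep\,\mathbb Eq|\le\eta\sqrt{\mathbb Ep^2\,\mathbb Eq^2}.$$

The three pairs of coordinates also define three bipartite graphs on the support of $\nu$.

**Lemma 3.** *(a) If $\nu$ is $\eta$-expanding with $\eta\le1/4$, then $\beta$, $\mathbb E_\nu(1-T'_e)$ and $\alpha$ are all $O(t+\eta)$.*

*(b) If $t=0$ and the three graphs are connected and have perfect matchings, then $\alpha=\beta=0$.*

*Proof of (a).* We first show that
$$\mathbb E_{a,b}|p(a)-q(b)|^k\le2\,\mathbb E_\nu|p(a)-q(b)|^k\qquad(k=1,2).\tag{12}$$
For $k=2$, subtract a common constant so that $\mathbb Ep=-\mathbb Eq$. The uniform expectation is then at least $\mathbb Ep^2+\mathbb Eq^2$. The $\nu$-expectation differs from it by at most $2\eta(\mathbb Ep^2+\mathbb Eq^2)$, which proves this case. It extends to vector-valued functions by summing over coordinates. For $k=1$, apply the case $k=2$ to $\mathbf 1\{p>s\}$ and $\mathbf 1\{q>s\}$, and integrate over $s$.

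**Imbalance.** Given $x$, the symbols $\mathbf a$ and $\mathbf c$ are independent, so
$$T^x_{abc}\le\ell(a|x)\,\ell(c|x).\tag{13}$$
Put $s=\ell(a|x)+\ell(c|x)-2$. By (13), $s\ge2\sqrt{T^x_e}-2$, so its negative part satisfies $s_-\le2\min(1,|T^x_e-1|)$. The bound on the vertex probabilities gives $\mathbb E_\nu s\le2\eta$. Therefore
$$\mathbb E_x\mathbb E_\nu|s|=\mathbb E_x\mathbb E_\nu(s+2s_-)\le2\eta+4t .$$
Apply (12) with $k=1$ to $p=\ell(a|x)-1$ and $q=1-\ell(c|x)$. Both have mean zero, so Jensen's inequality bounds $\mathbb E|p|$ and $\mathbb E|q|$ by $\mathbb E_{a,c}|p-q|$. Averaging over $x$ and summing over the three layers gives $\beta\le24\eta+48t$.

**Trimmed fit.** In (7), use $T^x_e(1-w)\le|T^x_e-1|+|\ell-1|$. Together with $1-T'_e\le1$, this gives
$$1-T'_e\le3t_e+\mathbb E_x|\ell(a|x)-1|+\text{five similar terms}.$$
Hence $\mathbb E_\nu(1-T'_e)\le3t+2\beta$.

**Misalignment.** We have $\|\hat A_a\hat B_b\|^2=\langle\hat A_a^\top\hat A_a,\hat B_b\hat B_b^\top\rangle$, and both matrices have norm at most $1$. Pad them to unit vectors $P_a$ and $Q_b$, using one new coordinate for all $P_a$ and another for all $Q_b$. Then
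$$\|P_a-Q_b\|^2=2\big(1-\|\hat A_a\hat B_b\|^2\big)\le4(1-T'_{abc}),\tag{14}$$
where the inequality uses $\|\hat A_a\hat B_b\|\ge T'_{abc}$. Applying (12) with $k=2$ to the three pairs of coordinates gives $\alpha\le12\,\mathbb E_\nu(1-T'_e)$.

*Proof of (b).* Fix $x$. By (13), $\ell(a|x)\ell(c|x)\ge1$ on each edge of a perfect matching between rows and labels. These $2n$ loads sum to $2n$, so the AM–GM inequality forces all of them to equal $1$. The other layers are identical. Thus $\beta=0$ and $T'=T$.

By (14), $P_a=Q_b$ on every observed edge. Connectivity extends this to all pairs. The same holds for the other two graphs, so $\alpha=0$. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 1

Take $\nu$ uniform on $\Lambda$. It is $0$-expanding, and (11) gives $t\le\sqrt{3V}$. By Lemma 3(a), $\theta=O(\sqrt V)$.

If $\theta>\kappa/3600$, the first claim is trivial for large $K$. Otherwise Lemma 2 applies, and $L\subseteq\Lambda$ because $T'\le T=\delta$. The claim for $V=0$ is the last statement of Lemma 2. ∎

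### D.2 Proof of Theorem 2

**Lemma 4.** *Let $\Lambda$ be a table of a group $G$, and let $\Gamma$ be any group. Suppose that maps $f,g,h:Q\to\Gamma$ satisfy $f(a)g(b)h(c)=1$ on all but $\epsilon n^2$ triples of $\Lambda$, with $\epsilon<1/6$. One can change them at no more than $11\epsilon n$ vertices so that the identity holds on all of $\Lambda$. If the corrected $f$ takes more than $n/2$ values, all three corrected maps are injective.*

*Proof.* Identify the vertices of each type with $G$, so that $\Lambda=\{abc=1\}$. Put $k(u)=h(u^{-1})^{-1}$. Then $f(a)g(b)=k(ab)$ for all but an $\epsilon$ fraction of pairs.

Fix $s\in G$, and let $a,u$ be independent and uniform. Using the pairs $(a,a^{-1}u)$ and $(sa,a^{-1}u)$, we get
$$f(sa)f(a)^{-1}=k(su)k(u)^{-1}$$
with probability at least $1-2\epsilon$. Fixing the best $u$ gives an element $\chi(s)$ with $\Pr_a(f(sa)=\chi(s)f(a))\ge1-2\epsilon$.

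Since $6\epsilon<1$, for any $s,s'$ some $a$ satisfies $\chi(ss')f(a)=f(ss'a)=\chi(s)\chi(s')f(a)$. So $\chi$ is a homomorphism. Averaging over $s$ and fixing the best $a$ gives $p\in\Gamma$ such that $f=\chi p$ outside a $2\epsilon$ fraction of $G$.

It follows that $\chi(u)^{-1}k(u)=\chi(b)^{-1}p\,g(b)$ with probability at least $1-3\epsilon$, for independent uniform $u,b$. Fixing the best $b$ gives $q\in\Gamma$ such that $k=\chi q$ outside a $3\epsilon$ fraction. Then $g=p^{-1}\chi q$ outside a $6\epsilon$ fraction.

The maps $\chi p$, $p^{-1}\chi q$ and $\chi q$ satisfy the identity everywhere. If $\chi$ takes more than $n/2$ values, its kernel is trivial. ∎

**Lemma 5.** *If $\Lambda$ is a group table and $\omega_n\to\infty$, then with probability tending to one, no other group table contains the sample.*

*Proof.* **Distant tables.** Split the sample into two halves. Select each vertex independently with probability $q=(\log n)^{-1/4}$. Call a vertex *covered* if it lies in a triple of the first half whose other two vertices are selected.

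The $n$ triples of $\Lambda$ through a given vertex are otherwise disjoint. The number with both other vertices selected is therefore $\mathrm{Bin}(n,q^2)$. So the vertex is uncovered with probability at most
$$e^{-nq^2/8}+e^{-\lfloor m/2\rfloor q^2/(2n)}=o(1).$$
By Markov's inequality, with probability tending to one only $o(n)$ vertices are selected or uncovered.

A group table containing the first half is determined by its group and by the values of $f,g,h$ at these vertices. By (F1), there are at most $n^{o(n)}=e^{o(m)}$ such tables. A table missing more than $n^2/25$ triples of $\Lambda$ contains the second half with probability at most $e^{-m/50}$. A union bound excludes all such tables.

**Nearby tables.** Let $\Lambda'\ne\Lambda$ be a group table that contains the sample and misses at most $n^2/25$ triples of $\Lambda$. Apply Lemma 4 to its maps, and let $S$ be the set of changed vertices. Then $1\le|S|\le n/2$. A triple of $\Lambda$ meeting $S$ exactly once cannot belong to $\Lambda'$, so no such triple was sampled.

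For any set $S$ of $s$ vertices, at least $s(n-s)$ triples of $\Lambda$ meet $S$ exactly once. The probability that the sample avoids all of them for some $S$ is at most
$$\sum_{1\le s\le n/2}\binom{3n}se^{-(\log n+\omega_n)s(1-s/n)}\le\sum_{1\le s\le n/2}\Big(3e^{1-\omega_n/2}\,\frac{n^{s/n}}s\Big)^s .$$
The function $n^{s/n}/s$ is log-convex in $s$, and it is at most $2$ at both $s=1$ and $s=n/2$. The sum therefore tends to zero. ∎

*Proof of Theorem 2(a).* The group solution (2) has $F_\sigma=0$. Every global minimizer therefore has $R=V=0$, and hence $t=0$.

Since $\Lambda$ is a Latin square, each of the three graphs of the sample has independent uniform edges. On the event of (F2) for these graphs, Lemma 3(b) gives $\theta=0$. By Lemma 2, $T$ is the indicator of a group table, and this table contains the sample. On the event of Lemma 5, it equals $\Lambda$. Neither event depends on $r$ or $\sigma$.

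*Proof of Theorem 2(b).* By the coupon-collector estimate, the number $N$ of unobserved rows tends to infinity in probability. Permuting these rows gives $N!$ distinct group tables containing the sample. By (2), each is computed by a global minimizer.

Under a uniform relabeling of the rows, these tables are equally likely given the sample. Any estimator thus succeeds with probability at most $\mathbb E[1/N!]\to0$. ∎

### D.3 Proof of Theorem 3

Let $\nu$ be the clean sample. Let $\eta$ be a large universal multiple of $\sqrt{n\log n/m}$, and put
$$\epsilon=\frac{\sqrt{F_\sigma}}{\min(1,\sigma)}+\rho+\eta .$$
Both $T$ and $\delta$ are nonnegative with total mass $n^2$, so the left side of the theorem is at most $2$. We may therefore assume that $\epsilon$ is below a small universal constant.

**Two events.** With probability at least $1-1/n$, both of the following hold.

1. The distribution $\nu$ is $\eta$-expanding. Chernoff's bound controls the vertex probabilities. For the bilinear condition, apply (F3) to the centered versions of $\frac nm\mathbf e_{a_i}\mathbf e_{b_i}^\top$, where $\mathbf e_a$ is a standard basis vector, with $M=2n/m$ and $v=n/m$. Do the same for the other two pairs of coordinates.
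2. Every partial group table $\Pi$ satisfies $|\Pi\cap\Lambda|/n^2\ge\nu(\Pi)-\eta$. By (F1), there are at most $(2n)^{O(\log^2(2n))}(2n+1)^{3n}=e^{O(n\log n)}$ such tables. Hoeffding's inequality and a union bound give the claim.

Neither event depends on $\Theta$, $r$, $\sigma$ or the corruption.

**The error bound.** By (11) and Lemma 3(a), both $\theta$ and $\mathbb E_\nu(1-T'_e)$ are $O(\epsilon)$. Lemma 2 gives sets $Z$ and $L$, and a partial group table $\Pi\supseteq L$. By Markov's inequality,
$$\nu(\Pi)\ge\nu(L)\ge1-\frac{\mathbb E_\nu(1-T'_e)}\kappa-\frac{2|Z|}n=1-O(\epsilon).$$
Hence $|\Pi\cap\Lambda|\ge(1-O(\epsilon))n^2$. Also $|\Pi|\le n^2$ and $|L|\ge(1-O(\epsilon))n^2$. It follows that $|\Lambda\setminus L|=O(\epsilon n^2)$.

For $(a,b,c)\in L$, (6) gives $T'_{abc}=\max_{c'}T'_{abc'}$. Using the equal masses of $T$ and $\delta$, and then Lemma 1,
$$\sum_e|T_e-\delta_e|=2\sum_{e\in\Lambda}(1-T_e)_+\le2|\Lambda\setminus L|+2\sum_{a,b}\big(1-\max_cT'_{abc}\big)=O(\epsilon n^2).\qquad∎$$

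### D.4 Proof of Corollary 1

Work on the two events of Appendix D.3. Taking $K$ large makes $\epsilon$ as small as needed. The construction of $\Gamma,f,g,h$ in Lemma 2 takes polynomially many arithmetic operations. Extend the three maps arbitrarily to $Z$. By Appendix D.3, they satisfy $f(a)g(b)h(c)=1$ on all but $O(\epsilon n^2)$ triples of $\Lambda$.

By Lemma 4, they differ at no more than $n/10$ vertices from corrected maps that satisfy the identity on all of $\Lambda$. Since $f$ is injective outside $Z$, the corrected $f$ takes more than $n/2$ values. The corrected maps are therefore injective, and (1) with these maps is exactly $\Lambda$.

Let each fresh triple vote, at each of its three vertices, for the value forced by the current values at the other two. At most $n/10$ of the $n$ triples through a vertex contain another wrong vertex. Each vote thus equals the corrected value with probability at least $0.9$.

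Each vertex receives $m/n\ge K\log n$ votes in expectation. By Chernoff's bound and a union bound, all $3n$ majority votes are correct with probability at least $1-1/n$. ∎
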